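# On the High-SNR Capacity of Bandlimited Continuous-Time AWGN Channels with 1-Bit Output Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real additive white Gaussian noise channel of bandwidth $W$ whose receiver sees only the sign of the lowpass-filtered output, with unlimited time resolution. Codewords are blocks of Nyquist-spaced sinc pulses under an average power constraint, and the sign is observed for the duration of the block. The lower bound of Bender, Dörpinghaus and Fettweis for this channel saturates as the signal-to-noise ratio $\rho$ grows. We prove that the capacity is $W\log(\gamma\rho)+o(1)$ as $\rho\to\infty$. The constant $\gamma$ is given by the exponential rate of the probability that a Gaussian trigonometric polynomial has all but a vanishing fraction of its zeros real. We do not obtain it in closed form, but we prove $0.3723\le\gamma\le 2/3$. The asymptotic cost of the quantizer is thus a fixed power loss between 1.76 dB and 4.30 dB. We also prove that, at every signal-to-noise ratio, the quantizer costs less than one bit per Nyquist interval.

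**Index Terms:** channel capacity, one-bit quantization, zero-crossings, continuous-time channel, random trigonometric polynomials

## I. Introduction

A comparator is the simplest analog-to-digital converter, and it remains cheap at speeds where fine amplitude resolution is expensive. A receiver built around it learns only when the received signal crosses zero. We ask how much of the capacity $W\log(1+\rho)$ of the additive white Gaussian noise (AWGN) channel such a receiver retains, where $W$ is the bandwidth and $\rho$ the signal-to-noise ratio (SNR).

Without noise, Gilbert [3] and Shamai [4] showed that sampling the sign above the Nyquist rate increases the information rate. Shamai's signals have one zero-crossing per Nyquist interval, as in the sine-wave-crossing representation of Bar-David [5]. With noise, gains from oversampling were proved at low SNR by Koch and Lapidoth [6] and for Gaussian codebooks by Zhang [7]. Deng, Zhou and Zhang [8] adapted Shamai's signals to a noisy transceiver with finitely many approximately bandlimited waveforms.

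The work closest to ours is that of Bender, Dörpinghaus and Fettweis [1], who treat the limit of infinite oversampling; see [2] for runlength-coded inputs. They lower-bound the mutual information rate using exponentially distributed zero-crossing distances. Their derivation uses five simplifying assumptions, among them Gaussian filter distortion and the absence of deleted zero-crossings, and it leaves the coding theorem open. Their bound saturates in the SNR, and their upper bound applies only to their own signaling scheme.

For the block model of Section II, we determine the operational capacity $C$ at high SNR up to a vanishing term:

$$C=W\log(\gamma\rho)+o(1)\quad(\rho\to\infty),\qquad 0.3723\le\gamma\le\tfrac23 . \tag{1}$$

The constant $\gamma$ is defined in (3) without reference to the channel. We also show that

$$C>W\log_2(1+\rho)-2W\ \text{ bit/s}\qquad\text{for all }\rho>0. \tag{2}$$

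None of the five assumptions of [1] is needed. We do not match received zero-crossings to transmitted ones. Each received zero-crossing is used as one linear equation for the received signal, so insertions and deletions matter only through the number of equations.

Probabilities of the kind that define $\gamma$ were studied for stationary Gaussian processes in [10], [11]. Our bound $\gamma\le 2/3$ builds on a volume formula of Petersen and Sinclair [12] and on methods of Chern and Vaaler [14] and Sinclair [15]. Related Pfaffian integrals are used in [9] for the different problem of 1-bit quantization at the transmitter.

Section II gives the model and Section III a coding theorem, which Section IV applies to explicit inputs. Sections V and VI derive upper and lower bounds that match at high SNR. Section VII assembles the results and Section VIII concludes. Technical estimates are in the appendices.

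*Notation.* Logarithms are natural unless marked, and $\log^{\pm}u=\max(\pm\log u,0)$. The binary entropy function is $H_b$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The letter $K$ denotes absolute constants that may change from line to line. The symbols $o_P$ and $O_P$ denote orders in probability as the block length grows at fixed $\rho$.

## II. System Model

### A. Signal Structure and Channel Model

As in [1], the channel adds white Gaussian noise of spectral density $N_0/2$ to a signal of power $P$ and bandwidth $W$. An ideal lowpass filter of bandwidth $W$ and a zero-threshold quantizer follow, and $\rho=P/(N_0W)$. We normalize the Nyquist interval $1/(2W)$ and the noise variance $N_0W$ to one.

For a vector or sequence $u$ we write $u(t)=\sum_k u_k\operatorname{sinc}(t-k)$. A codeword is a vector $x\in\mathbb R^n$ with $\|x\|^2=\int x(t)^2dt\le n\rho$. The receiver observes

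$$Y=\big(\operatorname{sign}r(t)\big)_{0<t<n},\qquad r(t)=x(t)+z(t),$$

where the $z_k$, $k\in\mathbb Z$, are i.i.d. standard normal. Put $Z=(z_1,\dots,z_n)$ and $R=x+Z$. Then $r(t)=R(t)+z_{\rm out}(t)$, where $z_{\rm out}$ collects the noise terms with $k\notin[1,n]$.

Almost surely $r$ has finitely many zeros $t_1<\dots<t_M$ in $(0,n)$, and they are simple by Bulinskaya's lemma [17]. Hence $Y$ is equivalent to these zeros together with the initial sign.

Let $c(\rho)$ be the supremum of the rates, in nats per Nyquist interval, of code sequences whose average error probability vanishes as $n\to\infty$. The capacity is $C=2Wc(\rho)$.

### B. The Power Factor

For even $N$, let $\mathcal T_N$ be the $(N+1)$-dimensional space of real trigonometric polynomials

$$f(t)=\sum_{|k|\le N/2}\hat f_k\,e^{2\pi ikt/N},\qquad \|f\|^2=\int_0^Nf(t)^2dt .$$

Let $P_N$ be the standard Gaussian measure on $\mathcal T_N$. A nonzero $f$ has at most $N$ zeros per period. Define

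$$p_N(d)=P_N\{f\text{ has at least }(1-d)N\text{ zeros in }[0,N)\},$$

$$\gamma(d)=\limsup_{N\to\infty}p_N(d)^{2/N},\qquad \gamma=\lim_{d\downarrow0}\gamma(d). \tag{3}$$

The last limit exists by monotonicity. The event in $p_N(d)$ is scale invariant and hence independent of $\|f\|$. For large $N$, intersecting it with the shell

$$\mathcal S_N=\{f:\ |\,\|f\|^2-N|\le N^{3/4}\}$$

therefore loses at most a factor 2. On $\mathcal S_N$ the density of $P_N$ is $(2\pi e)^{-N/2}e^{o(N)}$.

### C. Error Events

Noise can remove zero-crossings, and we need to bound how many. For an entire function $g$ let $S_k(g)=\max_{|\zeta-k|\le8}|g(\zeta)|$. Appendix A shows that

$$\sum_kS_k(g)^2\le K\|g\|^2,\qquad \mathbb E\sum_{k=1}^nS_k(z_{\rm out})^2=O(\log n). \tag{4}$$

The first bound holds for square-integrable $g$ bandlimited to $[-\frac12,\frac12]$. It also holds for $g\in\mathcal T_N$, with the sum taken over one period.

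For $0<\eta\le1$, an *$\eta$-chain* of $f$ is an increasing sequence of points, at least $\eta$ apart, at which $f$ alternates in sign and $|f|\ge\eta$. A chain of length $m$ forces $m-1$ zeros. If $j$ of its points are discarded, the rest contains a chain of length $m-2j$.

A unit interval holds at most $2/\eta$ points of an $\eta$-chain. Suppose $f$ has an $\eta$-chain of length $m$ in $(0,n)$. Discarding the points where $|g|>\eta/2$ shows that

$$f+g\ \text{ has an }\tfrac\eta2\text{-chain of length at least }\ m-16\eta^{-3}\sum_{k=1}^nS_k(g)^2. \tag{5}$$

For $0<\alpha\le1$, call a zero $t$ of $f$ *$\alpha$-regular* if $|f'(t)|\ge\alpha$ and $|f''|\le1/\alpha$ on $[t-1,t+1]$. Then no other zero is closer to $t$ than $\alpha^2$. The values $f(t\pm\alpha^2/4)$ have opposite signs and modulus at least $\alpha^3/8$. Choosing one of these two points at each zero, we find that

$$m\ \ \alpha\text{-regular zeros yield an }(\alpha^3/8)\text{-chain of length }m. \tag{6}$$

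### D. Block Boundaries

For a sequence $u$ let $\Lambda(u)=\sup_I|\sum_{k\in I}(-1)^ku_k|$, where $I$ ranges over finite intervals of integers.

**Lemma 1.**

(i) If $u_k=\tilde u_k$ for $k_0<k\le k_1$, then for $k_0<t<k_1$,
$$|u(t)-\tilde u(t)|\le\frac{\Lambda(u)+\Lambda(\tilde u)}{\min(t-k_0,\,k_1-t)} .$$

(ii) If $u_k=\int e^{2\pi i\nu k}d\sigma(\nu)$ with $\sigma$ supported on $|\nu|\le(1-\varepsilon)/2$, then $u(t)=\int e^{2\pi i\nu t}d\sigma(\nu)$ and $\Lambda(u)\le|\sigma|(\mathbb R)/\varepsilon$.

*Proof.* For (i), write $u(t)=\pi^{-1}\sin(\pi t)\sum_k(-1)^ku_k/(t-k)$ and sum by parts on each side of the block. The first claim of (ii) is the sampling theorem. The second follows from $|\sum_{k\in I}(-1)^ke^{2\pi i\nu k}|\le1/\cos\pi\nu\le1/\varepsilon$. ∎

## III. Bounding the Achievable Rate

### A. Statistics of the Received Zero-Crossings

For an increasing tuple $\mathbf s=(s_1,\dots,s_m)$ let $\Gamma(\mathbf s)=[\operatorname{sinc}(s_i-s_j)]$. This is the covariance matrix of $r(\mathbf s)=(r(s_j))_j$ given $x$, and it is positive definite.

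We use the weighted Rice formula [17, Thm. 6.4] for the Gaussian field $\mathbf s\mapsto r(\mathbf s)$ on increasing tuples in $(0,n)$:

$$\mathbb E\sum_{\mathbf s:\,r(\mathbf s)=0}w\big(\mathbf s,r'(\mathbf s)\big)=\int\mathbb E\Big[w\prod_j|r'(s_j)|\ \Big|\ r(\mathbf s)=0\Big]\,p_{\mathbf s}(0)\,d\mathbf s. \tag{7}$$

Here $p_{\mathbf s}$ is the density of $r(\mathbf s)$, so $p_{\mathbf s}\le\det\Gamma(\mathbf s)^{-1/2}$. Both sides are integrals of $w$ against locally finite measures, so the formula extends from continuous weights to all Borel weights $w\ge0$.

Write $\Gamma=\Gamma(t_1,\dots,t_M)$ and

$$g_j(t)=\frac{r(t)}{t-t_j},\qquad \beta_j=\max_{|t-t_j|\le1}|r''(t)|,\qquad \Xi=\sum_{j=1}^M\Big(1+\|g_j\|_{L^2}+\beta_j+\frac1{|r'(t_j)|}\Big).$$

**Lemma 2.** There is a quantity $b=K\sqrt{1+\rho}\,\log(2+\rho)\ge1$ such that, for every codeword,

$$\mathbb E\,\Xi\le nb,\qquad \mathbb E\sum_j\Big(z_{\rm out}(t_j)^2+\sum_{l\notin[1,n]}\operatorname{sinc}^2(t_j-l)\Big)\le b\sqrt n . \tag{8}$$

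Moreover, almost surely,

$$\prod_j|r'(t_j)|\le(\det\Gamma)^{1/2}\prod_j\|g_j\| . \tag{9}$$

*Proof.* Appendix A proves (8) and shows that $g_j$ is square-integrable and bandlimited. The inner product of $g_j$ with $\operatorname{sinc}(\cdot-t_i)$ is therefore $g_j(t_i)$. This equals $r'(t_j)$ for $i=j$ and zero otherwise.

Hence $|r'(t_j)|/\|g_j\|$ is at most the distance from $\operatorname{sinc}(\cdot-t_j)$ to the span of the functions $\operatorname{sinc}(\cdot-t_i)$, $i<j$. The product of these distances is $(\det\Gamma)^{1/2}$. ∎

### B. Zero-Crossings as Linear Measurements

**Lemma 3.** There is an orthogonal projection $\Pi$ of $\mathbb R^n$, depending only on $Y$, such that, uniformly over codewords,

$$\operatorname{rank}\Pi\ge M-o_P(n),\qquad\|\Pi R\|^2=o_P(n).$$

*Proof.* Let $H=[\operatorname{sinc}(t_j-l)]_{j\le M,\,1\le l\le n}$. Since $r(t_j)=0$, we have $HR=-(z_{\rm out}(t_j))_j$. Also $\Gamma=HH^T+\Gamma_{\rm out}$, where $\Gamma_{\rm out}$ is positive semidefinite. By (8), both $\|HR\|^2$ and $\operatorname{tr}\Gamma_{\rm out}$ are $O_P(\sqrt n)$.

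Put $\tau=n^{-1/4}$, and let $\Pi$ project onto the eigenvectors of $H^TH$ with eigenvalue at least $\tau$. Then $\|\Pi R\|^2\le\|HR\|^2/\tau=O_P(n^{3/4})$.

By (9), $\log\det\Gamma\ge-2\Xi$. The eigenvalues $\lambda_i$ of $\Gamma$ also satisfy $\sum\log^+\lambda_i\le\operatorname{tr}\Gamma=M\le\Xi$. Thus $\sum\log^-\lambda_i\le3\Xi$, and only $O_P(n/\log n)$ of them lie below $2\tau$. Only $O_P(n^{3/4})$ eigenvalues of $\Gamma_{\rm out}$ exceed $\tau$. By the min-max principle, $HH^T$ has $M-o_P(n)$ eigenvalues that are at least $\tau$. ∎

### C. A Coding Theorem

**Proposition 4.** Let $0<d<1$ and $v>0$. For each $n$, let $\bar x\in\mathbb R^n$ be deterministic, and let the input $X\in\mathbb R^n$ have density $p$ and be independent of the noise. Suppose that $\Pr(\|X\|^2\le n\rho)\to1$ and

$$\|X-\bar x\|^2\le nv+o_P(n),\qquad-\log p(X)\ge nh-o_P(n),\qquad M\ge(1-d)n-o_P(n).$$

Then

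$$c(\rho)\ge h-\tfrac12\log(2\pi e)-\tfrac d2\log v-\tfrac12H_b(d). \tag{10}$$

If moreover $X\sim\mathcal N(\bar x,vI)$, then

$$c(\rho)\ge\tfrac12\log(1+v)-\tfrac d2\log(1+v/d). \tag{11}$$

*Proof.* Suppose that a set $D(Y)$ of volume at most $e^{nV+o(n)}$ contains $X$ with probability tending to one. Draw the codewords independently from $p$, and decode to the unique codeword in $D(Y)\cap\{p\le e^{-nh+o(n)}\}$. A codeword that was not sent lies in this set with probability at most $e^{-n(h-V)+o(n)}$. Codewords that violate the power constraint are transmitted as zero and counted as errors. Hence $c(\rho)\ge h-V$.

By Lemma 3 we may shrink $\Pi$ to a deterministic rank $(1-d)n-o(n)$. This fails only with vanishing probability, and in that case we set $D=\emptyset$. We use the fact that a ball of dimension $\theta n+o(n)$ and squared radius $an+o(n)$ has volume

$$\exp\Big(\frac{n\theta}2\log\frac{2\pi ea}\theta+o(n)\Big). \tag{12}$$

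Since $\Pi X=\Pi R-\Pi Z$, we have

$$\|\Pi X\|^2\le n+o_P(n),\qquad\|(I-\Pi)(X-\bar x)\|^2\le nv+o_P(n).$$

Taking for $D$ the corresponding product of two balls gives (10).

In the Gaussian case put $\kappa=v/(1+v)$. The vector $\tilde X=X-\bar x-\kappa(R-\bar x)$ is $\mathcal N(0,\kappa I)$ and independent of $(R,z_{\rm out})$, hence of $(R,\Pi)$. Therefore

$$\|\Pi(X-(1-\kappa)\bar x)\|^2=\|\Pi\tilde X+\kappa\Pi R\|^2=n\kappa(1-d)+o_P(n),$$

$$\|(I-\Pi)(X-\bar x)\|^2\le\kappa^2\|R-\bar x\|^2+n\kappa d+o_P(n)=n\kappa(v+d)+o_P(n).$$

This gives $V=\frac12\log(2\pi e\kappa)+\frac d2\log(1+v/d)$. With $h=\frac12\log(2\pi ev)$ we obtain (11). ∎

## IV. Achievable Rate with a Band-Edge Carrier

A signal whose Nyquist samples alternate in sign has a zero in every Nyquist interval, which is the mechanism of [4], [5]. We generate the mean of these samples by a sinusoid just inside the band. Its power is only half its squared amplitude.

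**Proposition 5.** Let $A$ have mean $\mu$, variance $v$ and finite differential entropy $h$, with $v+\mu^2/2\le\rho$. Put $q=\mathbb E\,\Phi(-A)$ and $d=2q(1-q)$. Then (10) holds. If $A$ is Gaussian, then (11) holds as well.

*Proof.* By scaling $A$ and by continuity, we may assume $v+\mu^2/2<\rho$. Let $\varepsilon=n^{-1/2}$, $s_k=(1+\varepsilon)k$ and $H=[\operatorname{sinc}(s_k-l)]_{1\le k,l\le n}$.

We have $\Gamma(\mathbf s)=HH^T+\Gamma_{\rm out}$, where $\Gamma_{\rm out}$ is positive semidefinite with trace $O(\varepsilon n+\log n)$. Since $|\operatorname{sinc}((1+\varepsilon)j)|\le\min(\varepsilon,1/j)$ for $j\ge1$, the Frobenius norm satisfies $\|\Gamma(\mathbf s)-I\|_F^2=O(\varepsilon n)$.

Let $U$ be the orthogonal factor in a polar decomposition of $H$. The inequality $(\sigma-1)^2\le|\sigma^2-1|$, applied to the singular values of $H$, gives

$$\|H-U\|_F^2\le\sqrt n\,\|\Gamma(\mathbf s)-I\|_F+\operatorname{tr}\Gamma_{\rm out}=o(n).$$

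Take i.i.d. copies $A_k$ of $A$ and transmit

$$X=\bar x+U^TB,\qquad B_k=(-1)^k(A_k-\mu),\qquad \bar x_l=\mu\cos\frac{\pi l}{1+\varepsilon}.$$

Then $\|\bar x\|^2=n\mu^2/2+O(1/\varepsilon)$ and $\|X\|^2=n(v+\mu^2/2)+o_P(n)$. The hypotheses of Proposition 4 on $\|X-\bar x\|$ and $p(X)$ follow from the law of large numbers.

It remains to count zeros. Consider the $n-o(n)$ indices with $n^{3/4}\le s_k\le n-n^{3/4}$. For these, Lemma 1 gives $\bar x(s_k)=(-1)^k\mu+O(n^{-1/4})$. Furthermore,

$$r(s_k)=\bar x(s_k)+(B+UZ)_k+\big((H-U)(U^TB+Z)\big)_k+z_{\rm out}(s_k).$$

The last two terms have total mean energy $o(n)$. Thus

$$(-1)^kr(s_k)=A_k+Z'_k+e_k,\qquad\sum_k\mathbb Ee_k^2=o(n),$$

where the $Z'_k=(-1)^k(UZ)_k$ are i.i.d. standard normal and independent of the $A_k$.

Since $A_k+Z_k'$ has a bounded density, $e_k$ changes its sign for only $o_P(n)$ indices. Two consecutive values of $A_k+Z'_k$ have the same sign with probability $1-d$. Whenever two consecutive values of $(-1)^kr(s_k)$ have the same sign, $r$ has a zero between the two points. Hence $M\ge(1-d)n-o_P(n)$, and Proposition 4 applies. ∎

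## V. Upper Bound on the Capacity

### A. From Blocks to Trigonometric Polynomials

**Lemma 6.** Fix $\eta\in(0,1]$ and $0<d<d'<1$. Let $\mathcal A_n$ be the set of $u\in\mathbb R^n$ with $\|u\|^2\le2n$ for which $u(\cdot)$ has an $\eta$-chain in $(0,n)$ of length at least $(1-d)n$. Then, for $G\sim\mathcal N(0,I_n)$,

$$\limsup_{n\to\infty}\Pr(G\in\mathcal A_n)^{2/n}\le\gamma(d').$$

*Proof.* Take an even $N=n+n^{7/8}+O(1)$ and put $L=N+1$. The oversampled sequence $w_k=\sqrt{n/L}\,u(kn/L)$, $k\in\mathbb Z$, has norm $\|u\|$. Hence the map $T:u\mapsto(w_1,\dots,w_L)$ is a contraction. Summing the tails of $\operatorname{sinc}^2$ gives $\|T\|_F^2=n-O(\log n)$.

For $y\in\mathbb R^L$ let $f_y\in\mathcal T_N$ be determined by $f_y(kN/L)=\sqrt{L/N}\,y_k$. The map $y\mapsto f_y$ is an isometry. Let $G'\sim\mathcal N(0,I-TT^T)$ be independent of $G$. Then $f_{TG+G'}$ has law $P_N$, and $\mathbb E\|G'\|^2=o(n)$.

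Let $u\in\mathcal A_n$. The spectrum of $w$ lies in $|\nu|\le n/(2L)$ and has total variation at most $\|u\|$, so $\Lambda(w)=O(n^{5/8})$. The $L$-periodic extension of $Tu$ obeys the same bound, because $L$ is odd and its alternating sums over $2L$ consecutive terms vanish. Lemma 1 gives

$$f_{Tu}(tN/n)=\sqrt{n/N}\,u(t)+O(n^{-1/8}),\qquad n^{3/4}\le t\le n-n^{3/4}.$$

Thus $f_{Tu}$ has an $\eta/2$-chain of length $(1-d)n-o(n)$.

With probability at least $1/2$ we have $\|G'\|^2\le2\,\mathbb E\|G'\|^2$. By (4) and (5), $f_{Tu+G'}$ then has at least $(1-d)n-o(n)$ zeros per period. Hence $p_N(d')\ge\frac12\Pr(G\in\mathcal A_n)$ for large $n$. ∎

### B. The Converse

**Proposition 7.** For $\rho>0$, $0<d<1/3$ and $b$ as in Lemma 2,

$$c(\rho)\le\max\Big\{(1-d)\log(10b)+2,\ \ \tfrac12\log\big((1+\rho)\gamma(3d)\big)\Big\}. \tag{13}$$

*Proof.* Consider codes with $J$ codewords, deterministic decoders and vanishing error probability. Fix $0<\delta<1$, and let $\mathcal G$ be the event that

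$$\Xi\le10nb,\quad\|Z\|^2\ge(1-\delta)n,\quad\|R\|^2\le(1+\delta)(1+\rho)n,\quad\sum_{k=1}^nS_k(z_{\rm out})^2\le\sqrt n .$$

By (4) and (8), $\mathcal G$ has probability at least $0.9-o(1)$, uniformly over codewords. For large $n$ it follows that

$$J/2\le\sum_{i=1}^J\Pr(\text{correct decoding},\ \mathcal G\mid\text{codeword }i). \tag{14}$$

We split this sum according to the number of zeros.

*Few zeros.* Let $1\le m\le(1-d)n$. On $\mathcal G\cap\{M=m\}$, the inequality of arithmetic and geometric means gives

$$\prod_j\|g_j\|\le(10nb/m)^m\le e^{n/e}(10b)^{(1-d)n}=:\Theta .$$

By (9), $\prod_j|r'(t_j)|\le\Theta(\det\Gamma)^{1/2}$ on this event. For a Borel set $D$ of increasing $m$-tuples, apply (7) with the indicator of

$$\mathbf s\in D,\qquad\prod_j|r'(s_j)|\le\Theta\det\Gamma(\mathbf s)^{1/2}$$

as the weight. The determinants cancel. For every codeword we obtain

$$\Pr\big(\mathcal G,\ M=m,\ (t_1,\dots,t_m)\in D\big)\le\Theta\operatorname{vol}(D).$$

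For each initial sign, the decoding sets are disjoint subsets of a simplex of volume $n^m/m!$. The case $m=0$ contributes at most 2. So the part of (14) with $M\le(1-d)n$ is at most $2\Theta e^n$.

*Many zeros.* Let $\alpha=d/(10b)$ and $\eta=\alpha^3/8$. On $\mathcal G$, at most $\alpha\Xi\le dn$ zeros fail to be $\alpha$-regular. If $M>(1-d)n$, then (6) and (5) show that $R(\cdot)=r-z_{\rm out}$ has an $\eta/2$-chain in $(0,n)$ of length $(1-2d)n-O(\sqrt n)$.

Let $\Omega$ be the set of vectors in $\mathbb R^n$ that have such a chain and squared norm at most $(1+\delta)(1+\rho)n$. Given $z_{\rm out}$, the decoder assigns disjoint sets of values of $R$ to the messages. On $\mathcal G$, the density of $R$ given the codeword is at most $(2\pi e^{1-\delta})^{-n/2}$. The remaining part of (14) is therefore at most

$$\operatorname{vol}(\Omega)\,(2\pi e^{1-\delta})^{-n/2}\le(1+\rho)^{n/2}e^{\delta n}\Pr\big(\sqrt{1+\rho}\,G\in\Omega\big).$$

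Apply Lemma 6 with the pair $(5d/2,\,3d)$ and with $\eta/(2\sqrt{1+\rho})$ in place of $\eta$. Letting $\delta\downarrow0$ gives (13). ∎

## VI. Achievable Rate with Polynomial Blocks

To match (13), we transmit Gaussian polynomials conditioned on having nearly all zeros real. By (10), the noise may remove only a fraction $o(1/\log\rho)$ of these zeros. This requires the following estimate on the slopes at the zeros, proved in Appendix B.

**Lemma 8.** For all even $N$ and all $\lambda>0$,

$$P_N\Big\{\|f\|^2\le2N,\ \sum_{t\in[0,N):\,f(t)=0}\log^-|f'(t)|\ge\lambda N\Big\}\le e^{(K-\lambda/2)N}.$$

**Proposition 9.** If $\gamma>0$, then $c(\rho)\ge\frac12\log(\gamma\rho)-o(1)$ as $\rho\to\infty$.

*Proof.* *Step 1: an ensemble that does not depend on the SNR.* By (3), there are even $N_i\to\infty$ and $d_i\to0$ with $p_{N_i}(d_i)\ge\gamma^{N_i/2}e^{-o(N_i)}$. Write $N=N_i$. Let $\mathcal E_i$ be the set of $f\in\mathcal S_N$ that have at least $(1-d_i)N$ zeros per period and satisfy $\sum\log^-|f'(t)|\le\lambda N$ over these zeros. For a sufficiently large fixed $\lambda$, Lemma 8 gives $P_N(\mathcal E_i)\ge\gamma^{N/2}e^{-o(N)}$.

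For integers $j\ge1$, let $N\psi_i(j)$ be the mean number of zeros with $|f'|<e^{-j}$, conditionally on $\mathcal E_i$. Then $\psi_i$ is nonincreasing and $\sum_j\psi_i(j)\le\lambda$. Pass to a subsequence along which $\psi_i\to\psi$ pointwise. The limit is nonincreasing and summable, so

$$j\psi(j)\to0\qquad(j\to\infty). \tag{15}$$

*Step 2: regular zeros.* Fix a large $\rho$ and put

$$v=\rho-1,\qquad j=\lfloor\tfrac1{10}\log v\rfloor,\qquad\alpha=e^{-j},\qquad\eta=\alpha^3/8 .$$

By Markov's inequality, for large $i$ there is a set $\mathcal E_i'\subset\mathcal E_i$ of at least half the measure on which at most $(2\psi(j)+\alpha)N$ zeros have $|f'|<\alpha$.

Suppose that a zero in $(k-1,k]$ has $|f'|\ge\alpha$ but is not $\alpha$-regular. Cauchy's estimate gives $S_k(f)>1/\alpha$. If this interval contains $\ell$ zeros, then (22) in Appendix B gives $3^\ell\le S_k(f)/\alpha\le S_k(f)^2$. Hence $\ell\le2S_k(f)\le2\alpha S_k(f)^2$. By (4), there are at most $K\alpha N$ such zeros in total.

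By (6), for large $i$ every $f\in\mathcal E_i'$ therefore has an $\eta$-chain in $(0,N)$ of length at least $(1-2\psi(j)-K\alpha)N$.

*Step 3: codewords.* Let $i\to\infty$ with $n$ so slowly that $N=o(n)$. Take an even $L=N+N^{7/8}+O(1)$. The map

$$f\mapsto\big(\sqrt{N/L}\,f(kN/L)\big)_{k=1}^L$$

embeds $\mathcal T_N$ isometrically in $\mathbb R^L$. Let $F\in\mathbb R^n$ consist of $\lfloor n/L\rfloor$ such blocks followed by zeros, with the polynomials drawn independently from $P_N(\cdot\mid\mathcal E_i')$. These embeddings span a subspace of codimension $o(n)$. Let $G'$ be an independent standard Gaussian vector in its orthogonal complement, and transmit $X=\sqrt v\,(F+G')$. Then

$$\|X\|^2=nv+o_P(n),\qquad p(X)\le(2\pi e\gamma v)^{-n/2}e^{o(n)} .$$

Since $\sum_k|\hat f_k|=O(\sqrt N)$, the periodic extension of a block has $\Lambda=O(N^{5/8})$. The alternating sum over a full block vanishes, so $\Lambda(F)=O(N^{5/8})$ as well. By Lemma 1, $F(t)$ agrees with the stretched polynomial of each block up to $O(N^{-1/8})$, except within distance $N^{3/4}$ of the block ends.

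Hence $F(\cdot)$ has an $\eta/2$-chain of length $(1-2\psi(j)-K\alpha-o(1))n$. Apply (4) and (5) with $g=G'(\cdot)+z/\sqrt v$. Since $\eta^{-3}/v\le K\alpha$, we obtain

$$M\ge(1-d)n-o_P(n),\qquad d=2\psi(j)+K\alpha .$$

Now (10) with $\bar x=0$ gives $c(\rho)\ge\frac12\log(\gamma v)-\frac d2\log v-\frac12H_b(d)$. By (15), $d\log v\to0$ as $\rho\to\infty$. ∎

## VII. Lower and Upper Bound on the Capacity

**Theorem 1.** For the channel of Section II and every $\rho>0$,

$$C>W\log(1+\rho)-2W\log2 . \tag{16}$$

For $\rho\ge2$ and $\bar d=0.461/\sqrt\rho$,

$$C\ge W\big[\log(0.3723\,\rho)-\bar d\log(\rho/2)-H_b(\bar d)\big]. \tag{17}$$

*Proof.* Let $s$ maximize $\Phi(s)^2e^{-s^2}$, and call the maximum $\gamma_0$. Then $\varphi(s)=s\Phi(s)$ and $s>1/2$. Also $\gamma_0\ge\Phi(1/2)^2e^{-1/4}>0.3723$.

Let $A/\sqrt\rho$ have density $\varphi(a-s)/\Phi(s)$ on $a>0$. Direct integration gives

$$\mu=2s\sqrt\rho,\qquad v=(1-2s^2)\rho\le\rho/2,\qquad h=\tfrac12\log(2\pi e\gamma_0\rho).$$

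In particular $v+\mu^2/2=\rho$. Bounding the density by its maximum gives

$$d\le2q\le\frac{2}{\sqrt{2\pi}\,\Phi(s)}\int_0^\infty\Phi(-a\sqrt\rho)\,da=\frac1{\pi\Phi(s)\sqrt\rho}\le\bar d .$$

Proposition 5 now yields (17).

For (16) we must show that $\log(1+\rho)-2c(\rho)<\log4$, where $\log4>1.3862$. There are three ranges.

- For $\rho<3$ this is trivial.
- For $3\le\rho\le86$, take $A$ Gaussian with $1+v=(1+\rho)/3$ and $\mu=2\sqrt{1+v}$. Then $v\le28$, $q=\Phi(-2)$ and $d<0.0445$. The term $d\log(1+v/d)$ increases in $d$ and in $v$, so it is below $0.2869<\log(4/3)$. The claim follows from (11).
- For $\rho\ge86$, (17) bounds the difference by
$$-\log0.3723+\log(1+1/\rho)+\bar d\log(\rho/2)+H_b(\bar d).$$
Each term is nonincreasing on this range. At $\rho=86$ the sum is at most $0.9881+0.0116+0.1870+0.1977=1.3844$. ∎

**Theorem 2.** For the channel of Section II, with $\gamma$ defined by (3),

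$$\lim_{\rho\to\infty}\big[C-W\log\rho\big]=W\log\gamma,\qquad0.3723\le\gamma\le\tfrac23 .$$

*Proof.* Fix $0<d<1/3$. The first term in (13) is $\frac{1-d}2\log\rho+O(\log\log\rho)$. By Theorem 1 it is smaller than $c(\rho)$ for large $\rho$, so the second term bounds $c(\rho)$. Letting $\rho\to\infty$ and then $d\downarrow0$ gives

$$\limsup_{\rho\to\infty}\big[c(\rho)-\tfrac12\log\rho\big]\le\tfrac12\log\gamma .$$

Together with (17), this shows $\gamma\ge0.3723$. Proposition 9 then gives the matching lower bound. The inequality $\gamma\le2/3$ is proved in Appendix C. ∎

At 40 dB, for example, (17) guarantees 5.88 bits per Nyquist interval, against 6.64 bits without quantization. The saturation found in [1] is thus a property of the signaling scheme used there. For the capacity itself, the ratio to the AWGN capacity tends to one. The difference tends to $\frac12\log_2(1/\gamma)$ bit per Nyquist interval, which lies between 0.29 and 0.72.

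## VIII. Conclusion

With unlimited time resolution, 1-bit quantization of the bandlimited AWGN channel costs less than one bit per Nyquist interval at every SNR. At high SNR it acts as a fixed power loss, determined by how unlikely a Gaussian trigonometric polynomial is to have nearly all zeros real. This loss is at least 1.76 dB, and an explicit input with a band-edge carrier loses at most 4.30 dB. The numerical value of $\gamma$ within these bounds and the speed of convergence in Theorem 2 remain open.

## Appendix A: Number of Zero-Crossings within a Nyquist Interval

For $p\ge1$, subharmonicity gives

$$S_k(g)^p\le\frac1\pi\iint_{|\zeta-k|\le9}|g(\zeta)|^p . \tag{18}$$

For bandlimited $g$, Parseval's identity gives $\int|g(t+iy)|^2dt\le e^{2\pi|y|}\|g\|^2$. The same holds over one period for $g\in\mathcal T_N$. This proves the first bound in (4).

Let $\omega_k=1/\min(k,n+1-k)$ for $1\le k\le n$. On $|\zeta-k|\le9$ we have $\mathbb E|z(\zeta)|^2\le K$ and

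$$\mathbb E|z_{\rm out}(\zeta)|^2=\sum_{l\notin[1,n]}|\operatorname{sinc}(\zeta-l)|^2\le K\omega_k .$$

By (18) and Gaussianity,

$$\mathbb ES_k(z)^2\le K,\qquad\mathbb ES_k(z_{\rm out})^4\le K\omega_k^2 . \tag{19}$$

The first of these holds for all $k\in\mathbb Z$. The second implies the second bound in (4).

Let $m_k$ be the number of zeros of $r$ in $(k-1,k]$. Jensen's formula gives $m_k\le\log^+S_k(r)+\log^-|r(k)|$. The variable $r(k)$ has density at most one, and $\sum_{k=1}^n\mathbb ES_k(r)^2\le Kn(1+\rho)$. By concavity of $u\mapsto\log^2(e+u)$,

$$\sum_{k=1}^n\mathbb Em_k^2\le Kn\log^2(2+\rho). \tag{20}$$

Put $Q_k^2=\sum_{l\in\mathbb Z}S_l(r)^2/(1+(k-l)^2)$, so that $\sum_{k=1}^n\mathbb EQ_k^2\le Kn(1+\rho)$. By Cauchy's estimates, $|r'|$ and $|r''|$ are at most $S_k(r)$ on $[k-2,k+2]$. For $t_j\in(k-1,k]$, splitting $\int g_j^2$ at $|t-t_j|=1$ therefore gives $\|g_j\|+\beta_j\le KQ_k$.

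Formula (7) with $m=1$ and weight $1/|r'|$ gives $\mathbb E\sum_j1/|r'(t_j)|\le n$. Hence

$$\mathbb E\,\Xi\le n+K\sum_{k=1}^n\mathbb E\,m_k(1+Q_k).$$

The second expression in (8) is at most $\sum_k\mathbb E\,m_k\big(S_k(z_{\rm out})^2+K\omega_k\big)$. Both bounds in (8) now follow from the Cauchy–Schwarz inequality, (19), (20) and $\sum_k\omega_k^2\le K$.

Finally,

$$z(t)=z_0\operatorname{sinc}t+t\sum_{k\ne0}\frac{z_k}k\big(\operatorname{sinc}(t-k)-(-1)^k\operatorname{sinc}t\big),$$

and the last sum is almost surely a square-integrable bandlimited function. So $r$, and with it $g_j$, is entire of exponential type at most $\pi$. Since $g_j\in L^2$, it is bandlimited by the Paley–Wiener theorem.

## Appendix B: Slopes at the Zero-Crossings

### Zeros as coordinates

Put $\theta=2\pi t/N$. Almost every $f\in\mathcal T_N$ has a representation

$$f=a\prod_{j=1}^N2\sin\frac{\theta-\theta_j}2,\qquad a\in\mathbb R,\quad\operatorname{Re}\theta_j\in[0,2\pi),$$

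unique up to ordering. Here $N-2m$ of the $\theta_j$ are real, and the others form $m$ pairs $\xi_l\pm iy_l$ with $y_l>0$. The Mahler measure of $f$, which is the geometric mean of $|f|$, is

$$\mathcal M=|a|e^{\sum_l y_l}\le\|f\|/\sqrt N .$$

Let $\Delta=\prod_{j<k}2\sin\frac{\theta_k-\theta_j}2$. Then $\prod_j|\partial_\theta f(\theta_j)|=|a|^N|\Delta|^2$. Lebesgue measure on $\mathcal T_N$ is (compare [12], [13])

$$N^{(N+1)/2}\,2^m|a|^N|\Delta|\;da\prod_{\rm real}d\theta_j\prod_ld\xi_l\,dy_l . \tag{21}$$

To verify this, evaluate $\partial f/\partial a$ and the $\partial f/\partial\theta_j$ at $\theta_1,\dots,\theta_N$ and at one further point $\theta_0$. The resulting matrix is triangular, with determinant of modulus $|f(\theta_0)/a|\,|a|^N|\Delta|^2$. The map from Fourier coefficients to these $N+1$ values has a Vandermonde determinant of modulus $|f(\theta_0)/a|\,|\Delta|$. The quotient is $|a|^N|\Delta|$. Each conjugate pair contributes a factor 2, and the norm on $\mathcal T_N$ contributes $N^{(N+1)/2}$.

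### A bound on the slopes

Let $F$ be analytic on a closed disc of radius $\varrho$, with $\ell$ zeros in the concentric closed disc of radius $\varrho/8$. Divide out these zeros and apply the maximum principle. At each such zero $\zeta$ this gives

$$\varrho|F'(\zeta)|\le\tfrac87\big(\tfrac27\big)^{\ell-1}\max|F|\le4\cdot3^{-\ell}\max|F| . \tag{22}$$

Summing over these zeros gives $\varrho^2\sum|F'(\zeta)|^2\le2\max|F|^2$.

Now take $F(\zeta)=e^{i\pi\zeta}f(\zeta)$, with $\zeta$ the complex time variable, and put $F_0=F-\hat f_{-N/2}$. For $y\ge-1/2$,

$$\int_0^N|F_0(t+iy)|^2dt\le Ke^{-4\pi y/N}\|f\|^2 .$$

On a disc containing a zero of $F$ we have $\max|F|\le2\max|F_0|$.

Take a Whitney covering of the half-strip $0\le\operatorname{Re}\zeta<N$, $\operatorname{Im}\zeta\ge0$. It consists of discs with centers $w$ in the half-strip and radii $\varrho_w/8$, where $\varrho_w=(1+\operatorname{Im}w)/4$, such that the discs of radii $2\varrho_w$ have bounded overlap. By (22) and subharmonicity, the zeros in the half-strip satisfy

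$$\sum_\zeta(1+\operatorname{Im}\zeta)^{5/2}|F'(\zeta)|^2\le K\int_{-1/2}^\infty(1+y)^{-3/2}\int_{-1-y}^{N+1+y}|F_0(t+iy)|^2dt\,dy\le K\|f\|^2 . \tag{23}$$

### Proof of Lemma 8

Let $t_j$ be the real zeros of $f$, and let $\zeta_l=N(\xi_l+iy_l)/(2\pi)$. Since $|F'(\zeta_l)|=e^{-Ny_l/2}|f'(\zeta_l)|$, the measure (21) has, in the variables $(a,t_j,\zeta_l)$, the density

$$\sqrt N\,2^m(2\pi\mathcal M)^{N/2}\prod_j|f'(t_j)|^{1/2}\prod_l|F'(\zeta_l)| .$$

On the set in Lemma 8 we have $|a|\le\mathcal M\le\sqrt2$. By (23) and the inequality $\max(1,u)\le e^{u^2}$, the density there is at most

$$e^{KN-\lambda N/2}\prod_l(1+\operatorname{Im}\zeta_l)^{-5/4}.$$

Integrating the product over unordered zeros and summing over $m$ gives

$$\sum_m\frac{N^{N-2m}(4N)^m}{(N-2m)!\,m!}\le e^{5N}.$$

The density of $P_N$ is at most one, so the lemma follows. ∎

## Appendix C: Upper-Bounding the Power Factor

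Let $f\in\mathcal S_N$ have at least $(1-d)N$ real zeros, so that $m\le dN/2$. We split according to the Mahler measure and show that each part has probability at most $(2/3)^{N/2}e^{No_d(1)+o(N)}$. Here $o_d(1)$ is independent of $N$ and tends to zero with $d$.

### Small Mahler measure

Let $N^{(N+1)/2}V_m$ be the volume of the set of $f$ with $m$ conjugate pairs and $\mathcal M\le1$. Following the method of [14], [15], integrate (21) over $a$:

$$V_m=\frac2{N+1}\cdot\frac{2^m}{m!}\int|\Delta|\prod_le^{-(N+1)y_l},$$

where the real zeros are taken in increasing order.

Let $\mathbf e(\theta)$ be the vector with the $N$ entries $\sqrt2\cos\nu\theta$ and $\sqrt2\sin\nu\theta$, for $\nu=\frac12,\frac32,\dots,\frac{N-1}2$. Up to a fixed sign, $\Delta=\det[\mathbf e(\theta_j)]$. List the real zeros first, in increasing order, and then the pairs $(\xi_l-iy_l,\ \xi_l+iy_l)$. With this order $\Delta=i^m|\Delta|$. Define the two-forms

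$$\mathsf A=\iint_{0<\theta<\theta'<2\pi}\mathbf e(\theta)\wedge\mathbf e(\theta'),\qquad\mathsf B=4\int_0^\infty\!\!\int_0^{2\pi}\operatorname{Re}\mathbf e(\xi+iy)\wedge\operatorname{Im}\mathbf e(\xi+iy)\,e^{-(N+1)y}d\xi\,dy .$$

De Bruijn's formula [16] states that the integral of $\mathbf e(\theta_1)\wedge\dots\wedge\mathbf e(\theta_{2k})$ over $\theta_1<\dots<\theta_{2k}$ is $\mathsf A^{\wedge k}/k!$. By the binomial theorem,

$$\sum_mx^mV_m=\frac2{N+1}\,|\operatorname{Pf}(\mathsf A+x\mathsf B)|,\qquad x\ge0 .$$

Both forms are block diagonal in $\nu$. For $\mathsf B$ this is orthogonality in $\xi$. For $\mathsf A$ it holds because $\int_0^{2\pi}\operatorname{sign}(\theta'-\theta)\mathbf e(\theta)d\theta$ is twice the antiperiodic primitive of $\mathbf e$. The cosine–sine entries of the two forms are $4\pi/\nu$ and $16\pi\nu/((N+1)^2-4\nu^2)$. Hence

$$\sum_mx^mV_m=\frac2{N+1}\prod_\nu\frac{4\pi}\nu\Big(1+\frac{4x\nu^2}{(N+1)^2-4\nu^2}\Big). \tag{24}$$

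The case $x=0$ is equivalent to [12, Thm. 1.4].

Stirling's formula gives $\prod_\nu(4\pi/\nu)=(8\pi e/N)^{N/2}e^{o(N)}$. Since $\log(1+u)\le\sqrt u$, the product of the brackets in (24) is at most

$$\prod_{k=1}^{N/2}\Big(1+\frac{xN}{2k}\Big)\le e^{N\sqrt x}.$$

Take $x=d$ and use homogeneity. The set with $m\le dN/2$ and $\mathcal M^2\le1/6$ then has volume at most

$$(8\pi e/6)^{N/2}\,d^{-dN/2}\,e^{N\sqrt d+o(N)} .$$

Multiplying by the density $(2\pi e)^{-N/2}e^{o(N)}$ on $\mathcal S_N$ gives the claimed bound.

### Large Mahler measure

Let $\mathcal M^2>1/6$. The polynomial $\sum_{k=0}^N\hat f_{k-N/2}w^k$ has $m\le dN/2$ zeros in the open unit disc. Apply Jensen's formula and Parseval's identity on the circle of radius $\varrho=\exp(-1/(N\sqrt d))$:

$$\sum_k|\hat f_{k-N/2}|^2\varrho^{2k}\ge\mathcal M^2\varrho^{2m}\ge e^{-\sqrt d}/6 .$$

The terms with $k>d^{1/4}N$ contribute at most $2\exp(-2d^{-1/4})$. The coefficients with $k\le d^{1/4}N$ therefore have squared sum at least $1/6-o_d(1)$. Their conjugates at the opposite band edge have the same squared sum.

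Thus $f$ has energy at least $N(1/3-o_d(1))$ in a fixed subspace of dimension $2d^{1/4}N+O(1)$. Its energy in the orthogonal complement is at most $N(2/3+o_d(1))+o(N)$. By (12), applied in both subspaces, the set of such $f\in\mathcal S_N$ has volume at most

$$\big(2\pi e\cdot\tfrac23\big)^{N/2}e^{No_d(1)+o(N)} .$$

This gives the claimed bound in the second case.

Together, the two cases yield $\gamma(d)\le\frac23e^{o_d(1)}$, and hence $\gamma\le2/3$. ∎
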